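# THE BIT COST OF APPROACHING THE CRAMÉR-RAO BOUND IN NETWORKS WITH CORRELATED NOISES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many bits a network must exchange to estimate a linear parameter almost efficiently when the noises at its nodes are correlated. The noises are Gaussian with known covariance, each node sees only its own i.i.d. standard Gaussian observation matrices, and any number of communication rounds is allowed. For noises that are Markov with respect to a connected network, we find the Fisher information lost at given broadcast rates, up to a factor no larger than the condition number of the covariance. A loss of $\epsilon$ then costs $(\nu/2)\log(1/\epsilon)+O(1)$ bits per slot in total. For a scalar parameter, $\nu$ is the noncommutative rank of the off-diagonal blocks of the precision matrix. For Markov noises on a tree with rate-limited links, we find the loss exactly. For an arbitrary covariance on a tree, the coefficient of $\log(1/\epsilon)$ on each link is the rank of the precision matrix across that link.

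***Index Terms*—** Correlated noises, distributed estimation, communication lower bounds, Fisher information, noncommutative rank

## 1. INTRODUCTION

Correlation among sensor noises can improve estimation, but using it requires data held by different nodes. Weng and Djurić [1] gave a sequential algorithm for noises that are Markov with respect to the network, and showed that it approaches the centralized estimator. Convergence of the variance ratio to one is proved in [2], and diffusion algorithms for Markov noises appear in [3]. These methods exchange real numbers. In [1], every node broadcasts its whole observation matrix and two running statistics in each slot, and non-Markov noises are left for future work. We ask how far this communication can be reduced, and what it costs to drop the Markov property.

Estimation from compressed data has been studied in [4, 5], and a bit allocation method for correlated noises is given in [6]. The interactive lower bounds of [7, 8, 9] assume that the nodes' samples are independent given the parameter. The closest earlier results concern two parties. Hadar et al. [10] treat interactive estimation of a correlation from unlimited samples. Ordentlich and Polyanskiy [11] find the distortion of inner products of independent Gaussian vectors under noninteractive compression. Abelson [12] bounds the number of smooth real-valued messages by a matrix rank.

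In this paper, we prove lower bounds for entire networks with dependent data and unlimited interaction, using the Gaussian observation matrices of the simulations in [1]. No finite rate attains the Cramér-Rao bound unless the noises of different nodes are independent. For Markov noises, we obtain the sharp leading coefficient of the total broadcast rate on every connected graph, and the whole trade-off between link rates and accuracy on every tree. We know of no earlier characterization of either. The main step is to find one component of the score for each ordered pair of nodes, such that the components are orthogonal to each other and to everything that any one node can compute.

Section 2 defines the model, and Section 3 gives the algorithm behind our upper bounds. Section 4 states and proves the results. Examples follow in Section 5 and open questions in Section 6.

Our notation is as follows: $\log$ has base 2; $\|A\|$ is the Frobenius norm; $A\preceq B$ means that $B-A$ is positive semidefinite; $I$ is an identity matrix and $O$ a zero matrix; $\mathrm I(\cdot\,;\cdot)$ is mutual information; $\mathcal N_i$ is the set of neighbors of node $i$, excluding $i$; the subscript $-i$ means all nodes except $i$; random variables are orthogonal if their product has zero mean.

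## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes, and let $\theta\in\Theta=[-1,1]^L$. In slot $s$, node $i$ observes $H_{i,s}\in\mathbb R^{M\times L}$ and

$$y_{i,s}=H_{i,s}\theta+w_{i,s}.\tag{1}$$

The entries of all the $H_{i,s}$ are i.i.d. standard Gaussian and independent of the noises. The network noise vectors are i.i.d. over time and zero mean Gaussian, with a known positive definite covariance $\Sigma$. Let $K=\Sigma^{-1}$, with blocks $K_{i,j}$. The noises are *Markov* if

$$K_{i,j}=O\quad\text{whenever } i\ne j\text{ and }\{i,j\}\notin E.\tag{2}$$

The Fisher information of one slot is $\operatorname{tr}(K)I$, so the Cramér-Rao bound on the mean square error after $t$ slots is $L/(t\operatorname{tr}K)$.

A *protocol* with horizon $t$ is a finite sequence of binary messages, whose schedule and lengths are fixed in advance. The *view* of a node consists of its data from all $t$ slots and the messages it has received. Each message, and each final estimate $\hat\theta_i$, is a function of the node's current view and of shared randomness $\omega$ independent of the data. We consider two models, both with strictly positive rates.

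1. *Broadcast model.* As in [1], a message reaches all neighbors of its sender. Node $i$ sends at most $tR_i$ bits.
2. *Link model.* A message reaches one neighbor. Link $e$ carries at most $tR_e$ bits, counting both directions.

For a rate vector $R$, define

$$\mathcal E_t(R)=\inf_{\text{protocols}}\ \max_{i\in V}\ \sup_{\theta\in\Theta}\ \mathrm E\|\hat\theta_i-\theta\|^2,\tag{3}$$

$$D(R)=\operatorname{tr}K-\liminf_{t\to\infty}\frac{L}{t\,\mathcal E_t(R)}.\tag{4}$$

Thus $D(R)$ is the information lost per slot, and $1-D(R)/\operatorname{tr}K$ is the best asymptotic efficiency. We seek $D(R)$.

## 3. THE PROPOSED ESTIMATION ALGORITHM

The algorithm combines Le Cam's one-step correction with Wyner-Ziv coding [13]. It is built from a *scheme*, which is defined for a single slot at $\theta=0$.

A scheme produces finitely many *descriptions* in sequence. Let $Z$ be what a sender currently knows, namely its data and the descriptions it has sent or received. Its next description $U$ is a linear function of $Z$ plus fresh nondegenerate Gaussian noise. In the broadcast model, $U$ goes to all neighbors, and the cost $\mathrm I(U;Z)$ is charged to the sender. In the link model, $U$ goes to one node $i$, and $\mathrm I(U;Z\mid w_i)$ is charged to each link of a path to $i$.

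Finally, each node forms a zero mean polynomial $\psi_i\in\mathbb R^L$ of what it knows. The scheme has *error at most $d$* if $\psi=\sum_i\psi_i$ and the score $S=\sum_{i,j}H_i^\top K_{i,j}w_j$ satisfy

$$\mathrm E[(S-\psi)(S-\psi)^\top]\preceq dI.\tag{5}$$

To convert descriptions to bits, we use a result of Li and Anantharam [14, Lemma 2 and proof of Theorem 3]. Let $U-Z-Y$ be a Markov chain with positive conditional densities $p(U|Z)$ and $p(U|Y)$. With shared randomness, an encoder that sees $Z$ can draw $U$ from $p(\cdot|Z)$ and form a $k$-bit message. From this message, a decoder that sees $Y$ recovers $U$ except with probability at most

$$\mathrm E\min\{1,\ 2^{-k}p(U|Z)/p(U|Y)\}.\tag{6}$$

We apply this to blocks of $b$ slots, with $Y$ empty in the broadcast model and $Y=w_i$ in the link model. Every description in every block uses fresh shared randomness. If $k/b$ exceeds the cost by a fixed amount, then (6) tends to zero as $b\to\infty$, by the law of large numbers.

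In block $n$, the nodes hold a common pilot estimate $\vartheta_n$, with $\vartheta_1=0$. Given an integer $c$, they proceed as follows.

1. They run the coded scheme with the residuals $y_{i,s}-H_{i,s}\vartheta_n$ in place of $w_{i,s}$.
2. Node $i$ computes $b^{-1/2}\sum_s\psi_{i,s}$ over the block, clips each coordinate to $[-c,c]$, and rounds it to a multiple of $1/c$. These vectors are forwarded to all nodes. Let $\phi_n$ be their sum.
3. If $n$ is a power of two, node 1 computes $(Mbn)^{-1}\sum_{s\le bn}H_{1,s}^\top y_{1,s}$, projects it onto $\Theta$, rounds it to multiples of $1/n$, and distributes it as $\vartheta_{n+1}$. Otherwise $\vartheta_{n+1}=\vartheta_n$.

Let $\mu(\delta)$ be the conditional mean of $\phi_n$ when $\theta-\vartheta_n=\delta$, and let $\Gamma$ be its Jacobian at zero. After $n$ blocks, every node outputs

$$\hat\theta=\frac1n\sum_{m=1}^n\left[\vartheta_m+\Gamma^{-1}\big(\phi_m-\mu(0)\big)\right].\tag{7}$$

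The algorithm is sequential and does not use the horizon.

## 4. ANALYSIS

We treat the broadcast model first and the link model afterwards. Choose a positive definite $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_N)$, with $M\times M$ blocks, and a number $\kappa$ such that $\Delta\preceq\Sigma\preceq\kappa\Delta$. One choice is $\Delta=\lambda_{\min}(\Sigma)I$, with $\kappa$ the condition number of $\Sigma$. Put $C_{i,j}=K_{i,j}\Delta_j^{1/2}$ and

$$F(R)=\min\sum_{i\ne j}\operatorname{tr}\big(P_iC_{i,j}W_jC_{i,j}^\top\big).\tag{8}$$

The sum is over ordered pairs. The minimum is over the compact set of $M\times M$ matrices $O\prec P_i,W_i\preceq I$ that satisfy

$$-\tfrac L2\log\det P_i-\tfrac12\log\det W_i\le R_i,\qquad i\in V.\tag{9}$$

**Theorem 1.** *In the broadcast model with Markov noises,*

$$F(R)\le D(R)\le\kappa F(R).\tag{10}$$

*The lower bound also holds without the Markov property, and even if every node hears every message.*

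In particular, $D(R)>0$ at all finite rates if $K_{i,j}\ne O$ for some $i\ne j$. The proof needs three lemmas. The first analyzes the algorithm.

**Lemma 1.** *In either model, if a scheme has error at most $d$ and all its total costs are strictly below the corresponding rates, then $D(R)\le d$.*

*Proof:* We may assume $d<\operatorname{tr}K$. Put $\Gamma_0=\mathrm E[\psi S^\top]$ and $\Omega_0=\mathrm E[\psi\psi^\top]$. By (5),

$$\Gamma_0+\Gamma_0^\top-\Omega_0\succeq(\operatorname{tr}K-d)I.$$

Hence $\Gamma_0$ is invertible. So is $\Omega_0$, because $\Omega_0x=0$ implies $x^\top\Gamma_0=0$. Expanding $(\Gamma_0-\Omega_0)^\top\Omega_0^{-1}(\Gamma_0-\Omega_0)\succeq O$ gives $\Gamma_0^\top\Omega_0^{-1}\Gamma_0\succeq(\operatorname{tr}K-d)I$. Therefore

$$\operatorname{tr}(\Gamma_0^{-1}\Omega_0\Gamma_0^{-\top})\le L/(\operatorname{tr}K-d).\tag{11}$$

Consider one block with $\delta=0$, and let $\Omega$ be the covariance of its output $\phi$. In an ideal run, where receivers are handed the true descriptions, the slots are i.i.d. copies of the scheme. Let $\phi^*=b^{-1/2}\sum_s\psi_s$ in that run. The actual run differs from the ideal one with probability $p_b\to0$. The normalized ideal sum at each node has a fourth moment bounded uniformly in $b$, so

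$$\mathrm E\|\phi-\phi^*\|^2=O(c^{-2}+c^2p_b).$$

The residuals follow (1) with parameter $\delta$. The first two derivatives in $\delta$ of the density of a block have finite $L^1$ norms that do not depend on $\delta$. Since $\phi$ is bounded, for fixed $b$ and $c$ we have

$$\mu(\delta)=\mu(0)+\Gamma\delta+O(\|\delta\|^2),\qquad \operatorname{Cov}_\delta(\phi)=\Omega+O(\|\delta\|),$$

where $\Gamma=\mathrm E[\phi\sum_sS_s^\top]$ at $\delta=0$. Take $c$ large and then $b$ large. By the Cauchy-Schwarz inequality, $(b^{-1/2}\Gamma,\Omega)$ is then arbitrarily close to $(\Gamma_0,\Omega_0)$. In particular, $\Gamma$ is invertible.

Step 2 uses $O(\log c)$ bits per block, and Step 3 uses $O(\log^2t)$ bits in total. For large $b$ and $t$, both fit into the slack in the rates.

The pilot is a projected and rounded average of i.i.d. unbiased terms. Thus $\delta_m=\theta-\vartheta_m$ satisfies $\mathrm E\|\delta_m\|^4=O(m^{-2})$, uniformly on $\Theta$. Given the past, the $m$th summand of (7) has mean $\theta+O(\|\delta_m\|^2)$ and covariance $\Gamma^{-1}\Omega\Gamma^{-\top}+O(\|\delta_m\|)$. The conditional biases contribute $O(n^{-1}\log n)$ to the $L^2$ norm of $\hat\theta-\theta$, and the rest is an average of martingale differences. Hence, uniformly on $\Theta$,

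$$t\,\mathrm E\|\hat\theta-\theta\|^2\to b\operatorname{tr}(\Gamma^{-1}\Omega\Gamma^{-\top}).$$

This limit is arbitrarily close to the left side of (11). □

For the lower bounds, fix a protocol and a node $v$. We work at fixed $\theta$ and $\omega$, so that the protocol is deterministic and the data of node $i$ are equivalent to $X_i=(H_i,w_i)$. Vectors are now stacked over the $t$ slots, and matrices such as $K_{i,j}$ act slot by slot. With $h_{i,l}$ the $l$th column of $H_i$, the score for $\theta_l$ is

$$S_l=\sum_{i,j}h_{i,l}^\top K_{i,j}w_j,\qquad \mathrm E[S_l^2]=t\operatorname{tr}K.\tag{12}$$

Call a finite family of square integrable variables *hidden in $S_l$* if each member $T$ is orthogonal to the other members, to $S_l-T$, and to every square integrable function of the final view of $v$. The next lemma uses the van Trees inequality [15], in the manner of [9].

**Lemma 2.** *Suppose that, for all $\theta$ and $\omega$, there are families hidden in $S_1,\dots,S_L$ whose second moments total at least $Ltd$. Then*

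$$\sup_{\theta\in\Theta}\mathrm E\|\hat\theta_v-\theta\|^2\ge\frac{L}{t(\operatorname{tr}K-d)+\pi^2}.\tag{13}$$

*If this holds for every protocol with rates $R$, then $D(R)\ge d$.*

*Proof:* Let $\hat S_l$ be the conditional mean of $S_l$ given the view of $v$. Each hidden $T$ satisfies $\mathrm E[(S_l-\hat S_l)T]=\mathrm E[T^2]$. Bessel's inequality gives $\mathrm E(S_l-\hat S_l)^2\ge\sum_T\mathrm E[T^2]$, and so $\sum_l\mathrm E[\hat S_l^2]\le Lt(\operatorname{tr}K-d)$.

We may assume $\hat\theta_v\in\Theta$. Give $\theta$ the prior density $\prod_l\cos^2(\pi\theta_l/2)$, whose score $g_l$ has second moment $\pi^2$. Integration by parts gives $\mathrm E[(\hat\theta_{v,l}-\theta_l)(S_l+g_l)]=1$, and here $S_l$ may be replaced by $\hat S_l$. Since $\mathrm E[\hat S_l\mid\theta]=0$, the Cauchy-Schwarz inequality yields

$$\mathrm E(\hat\theta_{v,l}-\theta_l)^2\ge1/(\mathrm E[\hat S_l^2]+\pi^2).$$

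Sum over $l$, use the convexity of $1/x$, and average over $\omega$. □

The last lemma reduces $t$ slots to one. Call a random positive definite matrix $P$ *admissible* if $\mathrm E[P]\preceq I$ and $\mathrm E\log\det P>-\infty$.

**Lemma 3.** *To each admissible $tm\times tm$ matrix $P$ one can assign deterministic $m\times m$ matrices $O\prec P^\flat,P^\sharp\preceq I$, depending only on the law of $P$, with the following properties. Both have log-determinant $t^{-1}\mathrm E\log\det P$. For any jointly distributed admissible $P,W$ and any $m\times m$ matrix $C$,*

$$\mathrm E\operatorname{tr}\big(P(I_t\otimes C)W(I_t\otimes C)^\top\big)\ge t\operatorname{tr}(P^\flat CW^\sharp C^\top).\tag{14}$$

*Proof:* Take the Cholesky factorizations $P=\Phi\Phi^\top$ and $W=\Psi\Psi^\top$, with $\Phi$ lower triangular and $\Psi$ upper triangular. From their diagonal blocks form $P^{(s)}=\Phi_{s,s}\Phi_{s,s}^\top$ and $W^{(s)}=\Psi_{s,s}\Psi_{s,s}^\top$. Then $P^{(s)}\preceq P_{s,s}$ and $\det P=\prod_s\det P^{(s)}$, and likewise for $W$. For $\bar C=\operatorname{diag}(C_1,\dots,C_t)$, all three factors of $\Phi^\top\bar C\Psi$ are block upper triangular. Keeping only its diagonal blocks gives

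$$\operatorname{tr}(P\bar CW\bar C^\top)=\|\Phi^\top\bar C\Psi\|^2\ge\sum_s\operatorname{tr}\big(P^{(s)}C_sW^{(s)}C_s^\top\big).\tag{15}$$

To average, we use the following facts about Hadamard spaces [16, Sections 4–6]. A law with a finite first moment has a barycenter. On a product space, the barycenter is the pair of marginal barycenters. An integrable, continuous, geodesically convex function is, at the barycenter, at most its mean.

The positive definite matrices with distance $\|\ln(P^{-1/2}QP^{-1/2})\|$ form a Hadamard space. Its geodesics are $u\mapsto A\operatorname{diag}(e^{ua_k})A^\top$ with $A$ invertible. Along them, $\log\det P$ is affine and $x^\top Px$ is convex. Along a pair of them,

$$\operatorname{tr}(PCWC^\top)=\sum_{k,k'}(A^\top CA')_{k,k'}^2\,e^{u(a_k+a'_{k'})}$$

is convex.

Let $P^\flat$ and $W^\sharp$ be the barycenters of $P^{(s)}$ and $W^{(s)}$, with $s$ uniform and independent of $(P,W)$. They exist because the distance from a matrix $Q$ to $I$ is at most $2\operatorname{tr}Q-\ln\det Q$. Applying the barycenter inequality to $\pm\log\det$, to the quadratic forms, and to the right side of (15) proves all the claims. □

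Admissible matrices arise as follows. Let $x$ be a standard Gaussian vector independent of $Y$, let $\Pi$ take finitely many values, and put $P=\operatorname{Cov}(x\mid Y,\Pi)$. Then $\mathrm E[P]\preceq I$, and since Gaussian laws maximize entropy for a given covariance,

$$-\tfrac12\mathrm E\log\det P\le\mathrm I(x;\Pi\mid Y).\tag{16}$$

*Proof of Theorem 1:* We begin with the lower bound. As in information complexity [17], we condition on an auxiliary variable that makes the inputs independent. Write $w_i=w_i^0+\Delta_i^{1/2}\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors, and $w^0$ is an independent Gaussian vector with covariance $\Sigma-\Delta$ in each slot. Let $Z_i=(H_i,\xi_i)$, let $\Pi$ list all messages, and put $\mathcal F=(w^0,\Pi)$.

The event that $\Pi$ takes a given value is an intersection of $N$ events, each involving the data of one node. Therefore the $Z_i$ are independent given $\mathcal F$. Fix $l$. For $i\ne j$, define

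$$T_{i,j}=\big(h_{i,l}-\mathrm E[h_{i,l}\mid\mathcal F,\xi_i]\big)^\top C_{i,j}\big(\xi_j-\mathrm E[\xi_j\mid\mathcal F]\big).\tag{17}$$

This variable has zero conditional mean given either

$$\mathcal G_1=(\mathcal F,Z_{-j})\qquad\text{or}\qquad\mathcal G_2=(\mathcal F,Z_{-i},\xi_i).$$

It is thus orthogonal to square integrable functions of $\mathcal G_1$ and of $\mathcal G_2$. The following observations show that the family (17) is hidden in $S_l$.

- For $(k,m)\ne(i,j)$, the $(k,m)$ term of (12) is a function of $\mathcal G_2$ if $k\ne i$, and of $\mathcal G_1$ if $k=i$. The same holds for $T_{k,m}$.
- By expanding (17), the $(i,j)$ term of (12) minus $T_{i,j}$ is a function of $\mathcal G_1$ plus a function of $\mathcal G_2$.
- The view of $v$ is a function of $\mathcal G_1$ if $v\ne j$, and of $\mathcal G_2$ if $v=j$.

Put $P_{i,l}=\operatorname{Cov}(h_{i,l}\mid\mathcal F,\xi_i)$ and $W_j=\operatorname{Cov}(\xi_j\mid\mathcal F)$. By conditional independence,

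$$\mathrm E[T_{i,j}^2]=\mathrm E\operatorname{tr}(P_{i,l}C_{i,j}W_jC_{i,j}^\top).\tag{18}$$

By (16), the independence of the columns of $H_i$, and the chain rule,

$$\begin{aligned}-\tfrac12\sum_l\mathrm E\log\det P_{i,l}-\tfrac12\mathrm E\log\det W_i&\le\mathrm I(Z_i;\Pi\mid w^0)\\&\le\mathrm I(Z_i;\Pi\mid w^0,Z_{-i})\le tR_i.\end{aligned}\tag{19}$$

The second step uses the independence of the $Z_k$ given $w^0$. The third holds because the messages of node $i$ and the data of the other nodes determine $\Pi$.

Now let $P_i=P_{i,l}$, with a common uniform index $l$ independent of everything else. By (19) and Lemma 3, the matrices $P_i^\flat,W_i^\sharp$ satisfy (9). By (14), the moments (18), summed over $l$ and $i\ne j$, are at least $LtF(R)$. Lemma 2 gives $D(R)\ge F(R)$. Neither (2) nor the graph was used.

For the upper bound, take minimizers in (8). Raising them to a power slightly below one makes (9) strict and changes the objective arbitrarily little. Work in one slot, and put $x_i=(\kappa\Delta_i)^{-1/2}w_i$, so that $\operatorname{Cov}(x)\preceq I$. Node $i$ broadcasts

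$$(P_i^{-1}-I)^{1/2}H_i+z_i\qquad\text{and}\qquad(W_i^{-1}-I)^{1/2}x_i+z_i',$$

where $z_i$ and $z_i'$ have independent standard Gaussian entries. The cost is at most the left side of (9).

Multiply these descriptions on the left by $(P_i-P_i^2)^{1/2}$ and $(W_i-W_i^2)^{1/2}$, respectively, to obtain $\hat H_i$ and $\hat x_i$. Let $\tilde H_i=H_i-\hat H_i$ and $\tilde x_i=x_i-\hat x_i$. The columns of the $\tilde H_i$ have zero mean and covariance $P_i$, and they are independent of each other and of $\tilde x$. With $W=\operatorname{diag}(W_i)$,

$$\operatorname{Cov}(\tilde x)=W\operatorname{Cov}(x)W+W-W^2\preceq W.$$

The diagonal terms of $S$ are computed locally. By (2), every other nonzero term involves two neighbors, and

$$H_i^\top K_{i,j}w_j=\sqrt\kappa\,\big(\hat H_i^\top C_{i,j}x_j+\tilde H_i^\top C_{i,j}\hat x_j+\tilde H_i^\top C_{i,j}\tilde x_j\big).$$

Node $j$ computes the first term, and node $i$ the second. This leaves $S-\psi=\sqrt\kappa\sum_{i\ne j}\tilde H_i^\top C_{i,j}\tilde x_j$, so the error is at most $\kappa\sum_{i\ne j}\operatorname{tr}(P_iC_{i,j}W_jC_{i,j}^\top)$. Lemma 1 gives $D(R)\le\kappa F(R)$. □

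The factor $\kappa$ does not affect the leading term of the required rate. Call a family of subspaces $\mathcal P_i,\mathcal W_i\subseteq\mathbb R^M$ *vanishing* if $p^\top K_{i,j}q=0$ for all $i\ne j$, $p\in\mathcal P_i$ and $q\in\mathcal W_j$. Define the *weight* of any family as

$$\sum_i\big(L\operatorname{codim}\mathcal P_i+\operatorname{codim}\mathcal W_i\big),\tag{20}$$

and let $\nu$ be the smallest weight of a vanishing family. This is a weighted maximum vanishing subspace problem [18].

**Theorem 2.** *In the broadcast model with Markov noises, for fixed $G$, $K$ and $L$, as $\epsilon\to0$,*

$$\inf\Big\{\sum_iR_i:\ D(R)\le\epsilon\Big\}=\frac\nu2\log\frac1\epsilon+O(1).\tag{21}$$

*For $L=1$, $\nu$ is the noncommutative rank of the block matrix with zero diagonal blocks and off-diagonal blocks $\chi_{i,j}K_{i,j}$, where the $\chi_{i,j}$ are distinct indeterminates, one for each ordered pair.*

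The link between (8) and vanishing subspaces is a quantitative relative of the link between capacity and noncommutative rank in operator scaling [19].

*Proof of Theorem 2:* Take $\Delta=\lambda_{\min}(\Sigma)I$, so that $C_{i,j}$ is a positive multiple of $K_{i,j}$. We identify each subspace with its orthogonal projector.

For a vanishing family of weight $\nu$ and $0<\eta<1$, set $P_i=\mathcal P_i+\eta(I-\mathcal P_i)$ and $W_i=\mathcal W_i+\eta(I-\mathcal W_i)$. The objective in (8) is at most $\eta\sum_{i\ne j}\|C_{i,j}\|^2$, and the left sides of (9) sum to $(\nu/2)\log(1/\eta)$. Add one bit to each rate to make it positive, and take $\eta$ to be a small multiple of $\epsilon$. Theorem 1 gives the upper bound in (21).

For the lower bound, assume $\nu>0$. The families of weight below $\nu$ form a compact set, and none is vanishing. On this set, therefore,

$$\sum_{i\ne j}\|\mathcal P_iC_{i,j}\mathcal W_j\|^2\ge c_0>0.\tag{22}$$

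Suppose $D(R)\le\epsilon<c_0/2$. By Theorem 1, there are matrices satisfying (9) with objective at most $\epsilon$. Put $\tau=\log(c_0/(2\epsilon))$. For $0<u<\tau$, let $\mathcal P_i(u)$ be spanned by the eigenvectors of $P_i$ with eigenvalues at least $2^{-u}$. Define $\mathcal W_i(u)$ from $W_i$ in the same way, with threshold $2^{u-\tau}$.

Since $P_i\succeq2^{-u}\mathcal P_i(u)$ and $W_j\succeq2^{u-\tau}\mathcal W_j(u)$, the sum in (22) for this family is at most $2^\tau\epsilon=c_0/2$. Its weight is thus at least $\nu$ for every $u$. Moreover,

$$\int_0^\tau\operatorname{codim}\mathcal P_i(u)\,du\le-\log\det P_i,$$

and likewise for $W_i$. Integrating (20) and using (9) gives $\nu\tau\le2\sum_iR_i$, which proves (21).

Finally, by [20], the noncommutative rank of an $n\times n$ linear matrix $\sum_k\chi_kA_k$ is the minimum of $\operatorname{codim}\mathcal P+\operatorname{codim}\mathcal W$ over subspaces of $\mathbb R^n$ such that every $A_k$ vanishes on $\mathcal P\times\mathcal W$. Here each $A_k$ occupies a single block. Enlarging $\mathcal P$ and $\mathcal W$ to the direct sums of their projections onto the blocks therefore preserves the condition. The minimum is then $\nu$ for $L=1$. □

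We turn to the link model. For neighbors $i,j$, let $\Sigma_{j|i}=\operatorname{Cov}(w_j\mid w_i)$ in one slot. For $e=\{i,j\}$, let $\gamma_{e,1},\gamma_{e,2},\dots$ list, with multiplicity, the nonzero eigenvalues of $K_{i,j}\Sigma_{j|i}K_{j,i}$ and those of $K_{j,i}\Sigma_{i|j}K_{i,j}$. Define the reverse water-filling function

$$f_e(R_e)=\min\Big\{\sum_k\gamma_{e,k}2^{-2r_k}:\ r_k\ge0,\ \sum_kr_k\le R_e\Big\}.\tag{23}$$

**Theorem 3.** *In the link model with Markov noises on a tree, for every $L$,*

$$D(R)=\sum_{e\in E}f_e(R_e).\tag{24}$$

*Proof of Theorem 3:* For each ordered pair of neighbors, take the reduced singular value decomposition $K_{i,j}\Sigma_{j|i}^{1/2}=Q_1\Lambda Q_2^\top$. We suppress the pair in this notation. The vector

$$\zeta=Q_2^\top\Sigma_{j|i}^{-1/2}\big(w_j-\mathrm E[w_j\mid w_i]\big)$$

is standard Gaussian and independent of $w_i$, and $K_{i,j}w_j=K_{i,j}\mathrm E[w_j\mid w_i]+Q_1\Lambda\zeta$.

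For the upper bound, take minimizers in (23) and scale them down slightly. Node $j$ sends node $i$ the description $U$ with coordinates

$$U_k=(2^{2r_k}-1)^{1/2}\big(Q_2^\top\Sigma_{j|i}^{-1/2}w_j\big)_k+z_k,$$

where $r_k$ is the rate assigned to the eigenvalue $\Lambda_{k,k}^2$ and $z$ is standard Gaussian. Its cost is $\sum_kr_k$. The vector $\varepsilon_{i,j}=K_{i,j}(w_j-\mathrm E[w_j\mid w_i,U])$ has mean square $\sum_k\Lambda_{k,k}^22^{-2r_k}$. Given $w_i$, the vectors $\varepsilon_{i,j}$, $j\in\mathcal N_i$, have zero mean and are independent, since they belong to different branches of the tree.

Node $i$ forms $\psi_i$ from $H_i^\top\sum_jK_{i,j}w_j$ by replacing each neighbor's $w_j$ with this conditional mean. Then $S-\psi=\sum_iH_i^\top\sum_{j\in\mathcal N_i}\varepsilon_{i,j}$. The error is $\sum_{i}\sum_{j\in\mathcal N_i}\mathrm E\|\varepsilon_{i,j}\|^2$, which is arbitrarily close to the right side of (24). Lemma 1 applies.

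For the lower bound, fix $l$ and write $h_i=h_{i,l}$. Deleting $e=\{i,j\}$ splits the tree into $A\ni i$ and $B\ni j$. Let $\Pi_e$ list the messages on $e$, and put $\mathcal F_{i,j}=(w_i,\Pi_e)$. By the Markov property, $X_A$ and $X_B$ are independent given $w_i$. Each value of $\Pi_e$ corresponds to a product set of values of $(X_A,X_B)$, so they remain independent given $\mathcal F_{i,j}$. Hence

$$T_{i,j}=\big(h_i-\mathrm E[h_i\mid\mathcal F_{i,j}]\big)^\top K_{i,j}\big(w_j-\mathrm E[w_j\mid\mathcal F_{i,j}]\big)\tag{25}$$

has zero conditional mean given either $\mathcal G_1=(X_A,\Pi_e)$ or $\mathcal G_2=(X_B,w_i,\Pi_e)$.

All messages within one side are determined by that side's data and $\Pi_e$. Thus the view of $v$, and every term of (12) or variable (25) not associated with $e$, is a function of $\mathcal G_1$ or of $\mathcal G_2$. Both $h_j^\top K_{j,i}w_i$ and $T_{j,i}$ are functions of $\mathcal G_2$. The difference $h_i^\top K_{i,j}w_j-T_{i,j}$ is a function of $\mathcal G_1$ plus a function of $\mathcal G_2$. So the family (25), over all ordered pairs of neighbors, is hidden in $S_l$.

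Put $\alpha_{i,j}=\mathrm I(h_i;\Pi_e\mid w_i)$ and $\beta_{i,j}=\mathrm I(w_j;\Pi_e\mid w_i)$. Given $X_A$, the bits sent from $j$ to $i$ determine $\Pi_e$. Their number is therefore at least

$$\mathrm I(w_j;\Pi_e\mid X_A)+\mathrm I(h_j;\Pi_e\mid X_A,w_j)\ge\beta_{i,j}+\alpha_{j,i}.$$

Here we used that $w_j$ is independent of $X_A$ given $w_i$, and that $h_j$ is independent of $(X_A,w_j)$. Adding the two directions gives

$$(\alpha_{i,j}+\beta_{i,j})+(\alpha_{j,i}+\beta_{j,i})\le tR_e.\tag{26}$$

Let $P=\operatorname{Cov}(Q_1^\top h_i\mid\mathcal F_{i,j})$ and $W=\operatorname{Cov}(\zeta\mid\mathcal F_{i,j})$. Apply Lemma 3, and then (15) with blocks of size one. This gives

$$\mathrm E[T_{i,j}^2]=\mathrm E\operatorname{tr}(P\Lambda W\Lambda)\ge t\operatorname{tr}(P^\flat\Lambda W^\sharp\Lambda)\ge t\sum_k\Lambda_{k,k}^2p_kq_k,$$

where $0<p_k,q_k\le1$ and $\prod_kp_kq_k=\det P^\flat\det W^\sharp$. The numbers $r_k=-\frac12\log(p_kq_k)$ are nonnegative, and by (16) their sum is at most $(\alpha_{i,j}+\beta_{i,j})/t$.

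By (26), the numbers from the two directions together are feasible in (23). Hence $\mathrm E[T_{i,j}^2]+\mathrm E[T_{j,i}^2]\ge tf_e(R_e)$. Sum over $e$ and $l$, and apply Lemma 2. □

Our last result drops the Markov property. For a link $e$ of a tree, with sides $A$ and $B$, let $k_e$ be the rank of the submatrix $K_{A,B}$.

**Theorem 4.** *Consider the link model on a tree, with any positive definite $K$. There is a constant $c_1$ such that, for all $0<\epsilon<1$:*

1. *if $D(R)\le\epsilon$, then $R_e\ge k_e\log(1/\epsilon)-c_1$ for every $e$;*
2. *if $R_e\ge k_e\log(1/\epsilon)+c_1$ for every $e$, then $D(R)\le\epsilon$.*

*Proof of Theorem 4:* Merge each side of $e$ into one node. Every protocol becomes a two-node protocol, and noises on two adjacent nodes are always Markov. The lower bound of Theorem 3 did not use that the nodes have equal dimensions, so it applies, with $2k_e$ eigenvalues in (23). If $k_e>0$ and $\gamma$ is the smallest of them, convexity gives

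$$D(R)\ge2k_e\gamma\,2^{-R_e/k_e}.\tag{27}$$

This proves the first claim.

For the second, let $e=\{i,j\}$ with $i\in A$ and $j\in B$. Let $u_{j\to i}\in\mathbb R^{k_e}$ be the coordinates of $K_{A,B}w_B$ in a fixed basis of the range of $K_{A,B}$. If $B_m$ is the branch at $j$ containing its neighbor $m$, then

$$K_{A,B}w_B=K_{A,j}w_j+\sum_{m\in\mathcal N_j\setminus\{i\}}K_{A,B_m}w_{B_m}.$$

Each summand is a subvector of the vector represented by $u_{m\to j}$. Thus all the vectors $u$ can be computed linearly, starting from the leaves. In the same way, $\sum_jK_{i,j}w_j$ is a linear function of $w_i$ and the vectors entering node $i$.

Run this recursion with Gaussian noise of covariance $\eta I$, $0<\eta<1$, added to each transmitted vector. Let $\psi_i$ be $H_i^\top$ times the result at node $i$. The error is $O(\eta)$. The signals have bounded covariances, so each direction of $e$ costs at most $(k_e/2)\log(1/\eta)+O(1)$. Take $\eta$ to be a small multiple of $\epsilon$ and apply Lemma 1. □

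## 5. EXAMPLES

First, consider Markov noises with $K_{i,j}$ invertible on every edge, as in the simulation of [1]. Writing $\mathcal N(Q)=\bigcup_{i\in Q}\mathcal N_i$, we have

$$\nu=M\min_{Q\subseteq V}\big\{L\,|V\setminus Q|+|\mathcal N(Q)|\big\}.\tag{28}$$

Indeed, a vanishing family has $\operatorname{codim}\mathcal W_j\ge\dim\mathcal P_i$ for neighbors $i,j$. Its weight is thus at least the sum of the expression in braces over the sets $Q_k=\{i:\dim\mathcal P_i\ge k\}$, $1\le k\le M$. Conversely, given $Q$, take $\mathcal P_i=\{0\}$ outside $Q$, take $\mathcal W_j=\{0\}$ on $\mathcal N(Q)$, and let all other subspaces be $\mathbb R^M$.

If $G$ has a perfect matching, then $|\mathcal N(Q)|\ge|Q|$ and $\nu=MN$. In that case, broadcasting every residual is optimal to leading order. On a star, $\nu=M\min\{N,L+1\}$, which stays bounded as the network grows. For comparison, the algorithm of [1] broadcasts $N(ML+L^2+L)$ real numbers per slot.

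Next, take Markov noises on a tree with $M=1$, unit variances, and correlation $\rho_e$ across link $e$. Both eigenvalues of a link equal $\gamma_e=\rho_e^2/(1-\rho_e^2)$, and $\operatorname{tr}K=N+2\sum_e\gamma_e$. By Theorem 3, the attainable information in the link model is

$$\operatorname{tr}K-D(R)=N+2\sum_{e\in E}\frac{\rho_e^2}{1-\rho_e^2}\big(1-2^{-R_e}\big).\tag{29}$$

One bit per slot on each link recovers exactly half of the information that the correlations add.

Finally, take a path with $N$ even, $M=1$, unit variances, and the same rate $R$ on every link. Let the noises form independent pairs with correlation $\rho$, where $0<|\rho|<1$. If the members of each pair are adjacent, (29) gives the efficiency $1-\rho^22^{-R}$. If instead node $i$ is paired with node $N+1-i$, the efficiency is exactly

$$1-\rho^2\,2^{-2R/N}.\tag{30}$$

It is no larger by (27) on the middle link, where $k_e=N/2$, $\gamma=\rho^2/(1-\rho^2)$, and $\operatorname{tr}K=N/(1-\rho^2)$. It is approached by relaying between partners the $N$ descriptions from the proof of Theorem 3, each at a cost just below $R/N$. Rearranging the same sensors therefore multiplies the required link rate by exactly $N/2$.

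## 6. CONCLUSION

We have bounded how far the communication in [1] can be reduced when the observation matrices are standard Gaussian and known only locally. For Markov noises, the broadcast cost of near efficiency is governed by a vanishing subspace problem, and the trade-off for link rates on trees has an exact formula. The last example shows that, without the Markov property, no link rate independent of the network size guarantees near efficiency, even at a fixed condition number.

Several questions remain open. We have not removed the factor $\kappa$ in Theorem 1 or solved the link model on graphs with cycles. Our upper bounds use long block codes, and we have not bounded their delay or complexity. Other laws for the observation matrices, and noises correlated in time, are not covered.

## 7. REFERENCES

[1] Z. Weng and P. M. Djurić, "Distributed estimation in the presence of correlated noises," in *Proc. EUSIPCO*, 2013.

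[2] Z. Weng and P. M. Djurić, "Efficient estimation of linear parameters from correlated node measurements over networks," *IEEE Signal Processing Letters*, vol. 21, no. 11, pp. 1408–1412, 2014.

[3] P. Di Lorenzo, "Diffusion adaptation strategies for distributed estimation over Gaussian Markov random fields," arXiv:1407.3698, 2014.

[4] Z. Zhang and T. Berger, "Estimation via compressed information," *IEEE Transactions on Information Theory*, vol. 34, no. 2, pp. 198–211, 1988.

[5] T. S. Han and S. Amari, "Parameter estimation with multiterminal data compression," *IEEE Transactions on Information Theory*, vol. 41, no. 6, pp. 1802–1833, 1995.

[6] S. Kar, P. K. Varshney, and H. Chen, "Spatial whitening framework for distributed estimation," in *Proc. CAMSAP*, 2011, pp. 293–296.

[7] Y. Zhang, J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," in *Proc. NIPS*, 2013.

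[8] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016, pp. 1011–1020.

[9] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019, pp. 792–803.

[11] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780, 2024.

[12] H. Abelson, "Lower bounds on information transfer in distributed computations," *Journal of the ACM*, vol. 27, no. 2, pp. 384–392, 1980.

[13] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Transactions on Information Theory*, vol. 22, no. 1, pp. 1–10, 1976.

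[14] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[16] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemporary Mathematics*, vol. 338, pp. 357–390, 2003.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, no. 4, pp. 702–732, 2004.

[18] M. Hamada and H. Hirai, "Maximum vanishing subspace problem, CAT(0)-space relaxation, and block-triangularization of partitioned matrix," arXiv:1705.02060, 2017.

[19] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "Operator scaling: Theory and applications," *Foundations of Computational Mathematics*, vol. 20, pp. 223–290, 2020.

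[20] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Séminaire Lotharingien de Combinatoire*, vol. 52, article B52f, 2004.
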